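# Off-policy linear prediction by loss minimization: Matching size bounds, up to logarithms, under polynomial feature coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference methods such as GQ(λ) learn off-policy predictions with memory linear in the number $n$ of features, but their objective is a product of expectations rather than an expected loss. We determine, up to logarithmic factors, what it costs to learn such predictions by minimizing expected losses. The learner may minimize any deterministic, adaptively chosen sequence of losses, with arbitrary auxiliary parameters and no convexity or smoothness. Its size is the total number of bits in the minimizers. We consider options of horizon $H$ whose Bellman backups are linear in the features. The behavior covers the features up to a sufficiently large polynomial factor, but need not take the option's actions. We prove that constant accuracy requires size $\Omega(n\min\{n,H\})$, even if each loss sees polynomially many consecutive transitions. The better of fitted Q-iteration and model learning attains this bound up to logarithms. In particular, no objective of linear size exists when $n$ and $H$ are both large.

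## Introduction

An agent that grounds its knowledge in experience has to predict the consequences of many options while following only one behavior. The gradient temporal-difference (TD) methods of Sutton et al. (2009), and their extension GQ(λ) to options and eligibility traces (Maei and Sutton, 2010), do this with memory linear in the number $n$ of features. Their guiding idea is to obtain the stability of supervised learning by descending an objective function.

The analogy with supervised learning is incomplete. A supervised objective is the expectation of a loss on one piece of data. The classical TD update is in general not the gradient of any function (Barnard, 1993). The Bellman error needs two independent successors of a state (Baird, 1995), and kernel losses need two independent transitions (Feng, Li, and Liu, 2019). The projected Bellman error used by GQ(λ) is a product of expectations, and it leads to a saddle-point problem (Liu et al., 2015).

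Two familiar methods do use only expected losses. Fitted Q-iteration (Ernst, Geurts, and Wehenkel, 2005) solves about $H$ regressions with $n$ weights each, where $H$ is the horizon of the option. Fixed-horizon and iterated TD methods maintain similar chains of predictions (De Asis et al., 2020; Vincent et al., 2026). The second method learns a linear model with about $n^2$ weights, which is equivalent to least-squares TD (Bradtke and Barto, 1996; Parr et al., 2008). Neither is of linear size at a fine temporal resolution, where $H$ is large. It is natural to ask whether a better choice of loss, auxiliary weights, or intermediate predictions would be.

In this paper we show that these two methods are essentially the best possible. We work with linear Bellman backups and feature coverage, a standard setting for off-policy evaluation (Duan, Jia, and Wang, 2020). The coverage factor is a polynomial of large fixed degree, and the behavior need not take the option's actions. In this setting every deterministic sequence of loss minimizations that reaches constant accuracy must produce $\Omega(n\min\{n,H\})$ bits. The bound holds with exact expectations and unlimited computation. It is tight up to logarithms for all large $n$ and $H$.

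The closest earlier results are of two kinds. The theory of elicitation asks which statistics minimize an expected loss. We take from it the observation that a loss divides the distributions into convex cells (Lambert and Shoham, 2009; Frongillo and Kash, 2021). There are also lower bounds on the number of matrix–vector products needed to solve a linear system (Braverman et al., 2020; Dereziński, Epperly, and Meyer, 2026; Shamir, 2026). Those bounds do not apply to general losses. A loss can measure any linear function of the matrix, and a single minimization can return an extreme eigenvector or solve a positive definite system.

Our proof hides a matrix $W$ inside a triple $(X,Y,XY+\varepsilon W)$ and shows that a large convex cell must then be flat in most directions of $W$. This use of a gadget is in the spirit of lifting theorems in communication complexity (Raz and McKenzie, 1999). Flat cells contain many nearly singular matrices, whereas disjoint cells that solve linear systems in $W$ contain few. To obtain the correct dependence on $H$, we build the momentum iteration of Polyak (1964) into the dynamics of the option. The polynomial cost of the gadget then falls on the coverage factor and leaves the horizon unaffected.

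We first fix the setting, then state the main theorem and prove its upper bound. The following two sections convert a learner into a convex partition and bound the number of its cells. We end with a consequence for the fixed point of GQ(λ) and a conclusion.

## Notation and background

A *world* consists of a countable Markov decision process (MDP), an option with policy $\pi$ and termination function $\beta$, features $\phi(s,a)\in\mathbb R^n$, and a behavior policy $b$ that generates a stationary stream of experience. We write $\mathbb E_b$ for expectation in this stream, and

$$\phi_t=\phi(s_t,a_t),\qquad \bar\phi_t=\sum_a\pi(s_t,a)\phi(s_t,a),\qquad \beta_t=\beta(s_t).$$

The action value $Q(s,a)$ is the expected sum of rewards when $a$ is taken in $s$ and the option is then followed until it terminates. An outcome paid at termination can be absorbed into the reward.

Let $\gamma=1-1/H$. The class $\mathcal W(n,H,\chi)$ consists of the worlds with the following properties.

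1. *Horizon.* $\beta(s)\ge 1/H$ for all $s$.
2. *Linear backups.* There are $v\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$ such that, for every state–action pair,
$$\mathbb E[r_{t+1}\mid s_t,a_t]=v^\top\phi_t,\qquad \mathbb E[(1-\beta_{t+1})\bar\phi_{t+1}\mid s_t,a_t]=M^\top\phi_t. \tag{1}$$
3. *Coverage.* $\mathbb E_b[\phi_t\phi_t^\top]=I$, while $\|\phi(s,a)\|\le\chi$ and $|r|\le\chi$ everywhere.
4. *Scale.* $\mathbb E_b[Q(s_t,a_t)^2]\le1$.

Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ will be the Frobenius norm. By (1), $\sup|\phi^\top M\theta|\le\gamma\sup|\phi^\top\theta|$. Together with coverage and the Bellman equation, this gives

$$\|M^j\|\le\chi\gamma^j,\qquad Q=\phi^\top\theta^*,\qquad \theta^*=(I-M)^{-1}v,\qquad\|\theta^*\|\le1. \tag{2}$$

The root-mean-square error of a weight vector $\theta$ is $\|\theta-\theta^*\|$.

A *window of span $L$* is a segment $(s_t,a_t,r_{t+1},\dots,s_{t+L})$, together with the values of $\phi,\pi,b,\beta$ at its states. A *loss* is a bounded function $\ell(\omega;\text{window})$, where $\omega$ ranges over a finite ordered set $\Omega$. Its *minimizer* is the first $\omega$ that minimizes $\mathbb E_b[\ell]$.

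A *supervised learner* of span $L$ is a finite tree. Each internal node holds a loss, and its minimizer selects the next node. Each leaf holds an output $\hat\theta$. The *size* $B$ of the learner is the largest value of $\sum\log_2|\Omega|$ along a path from the root to a leaf. By induction on the depth, there are at most $2^B$ leaves. The learner is *accurate* on a class if $\|\hat\theta-\theta^*\|\le1/2$ in every world of the class. For comparison, the output $\hat\theta=0$ always has error at most one.

## The size of a supervised learner

**Theorem 1.** *Optimal size. There are absolute constants $c$ and $n_0$ such that the following hold for all $n,H\ge n_0$ and $L\ge1$.*

*(a) If $\chi\ge n^c\sqrt L$, every supervised learner of span $L$ that is accurate on $\mathcal W(n,H,\chi)$ has size at least $n\min\{n,H\}/30000$.*

*(b) For every $\chi\ge2$, there is an accurate learner consisting of a single loss of span one, with size*
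$$O\big(\min\{\,nH\log^2(\chi H),\ n^2\log(\chi H)\,\}\big).$$

Part (a) implies that a method whose stages each produce $O(n\log n)$ bits needs $\Omega(\min\{n,H\}/\log n)$ stages. It also applies to real parameters. Suppose a single loss is $K$-Lipschitz on a ball of radius $K\ge2$ in $\mathbb R^d$, and every $1/K$-approximate minimizer gives an accurate answer. Restricting the loss to a $K^{-2}$-net gives a learner of size $O(d\log K)$, so $d=\Omega(n\min\{n,H\}/\log K)$.

Size is different from working memory, since an algorithm may overwrite its old weights. Also, the hard worlds depend on $L$, so the theorem does not exclude losses that pair transitions at unrestricted distances.

*Proof of (b).* Let $\mathcal N$ be a $1/(8\chi H)$-net of the ball of radius $\chi+2$ in $\mathbb R^n$, with $\log|\mathcal N|=O(n\log(\chi H))$. Put $\theta_0=0$ and $T=\lceil H\log(4\chi)\rceil$. On $(\theta_1,\dots,\theta_T)\in\mathcal N^T$ use the loss

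$$\sum_{j=1}^T\kappa^j\big(r_{t+1}+(1-\beta_{t+1})\theta_{j-1}^\top\bar\phi_{t+1}-\theta_j^\top\phi_t\big)^2.$$

The expectation of the $j$th square is $\|\theta_j-v-M\theta_{j-1}\|^2$ plus a term independent of $\theta_j$. The vector $\theta_j$ occurs in at most one other square, which is uniformly bounded and has $\kappa$ times the weight. Hence, for small enough $\kappa>0$, the minimizer satisfies $\|\theta_j-v-M\theta_{j-1}\|\le1/(4\chi H)$ whenever $v+M\theta_{j-1}$ lies in the ball. By (2) and induction, both $\theta_j$ and $v+M\theta_{j-1}$ are within $\chi\gamma^j+1/4$ of $\theta^*$. So they stay in the ball, and $\theta_T$ is accurate.

For the second bound, regress $(1-\beta_{t+1})\bar\phi_{t+1}$ and $r_{t+1}$ on $\phi_t$. Since $\|M\|_F,\|v\|\le\chi$, a net with $O(n^2\log(\chi H))$ bits gives estimates $\hat M,\hat v$ within $1/(8\chi H)$ of $M,v$. By (2), $\|(I-M)^{-1}\|\le\chi H$, and so $\|(I-\hat M)^{-1}\|\le2\chi H$. The output $\hat\theta=(I-\hat M)^{-1}\hat v$ has error

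$$\big\|(I-\hat M)^{-1}\big(\hat v-v+(\hat M-M)\theta^*\big)\big\|\le1/2.\qquad\square$$

The next two sections prove part (a).

## Objective functions and convex partitions

We first construct worlds in which every expected loss is affine in $(M,v)$. Given $\Lambda\ge1$, call $(M,v)$ *admissible* if $\|M^j\|\le\Lambda\gamma^j$ for all $j\ge0$ and $\|(I-M)^{-1}v\|\le1$.

**Theorem 2.** *Affine worlds. Let $H\ge2$ and $\alpha=\sqrt{n(L+2)}$. Every admissible pair is realized in (1) by a world in $\mathcal W(n,H,8n\Lambda^3\alpha)$. In these worlds the windows of span $L$ lie in one fixed finite set, and their probabilities are affine in $(M,v)$.*

*Proof.* Admissibility gives $|M_{il}|\le\Lambda$ and $\|v\|\le2\Lambda$. Let $R=2n\Lambda\alpha/\gamma$, and let $\mathbf 1_i$ be the $i$th coordinate vector. There are $n$ start states, $L$ waiting states, and vector states $x\in\mathbb R^n$. We set $\beta=1/H$ at vector states and $\beta=1$ elsewhere.

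Start state $i$ has one action, with features $\alpha\mathbf 1_i$. One of two equally likely things then happens.

- An index $l$ is drawn uniformly, and a sign $\sigma$ is drawn with probability $(1+\sigma M_{il}/\Lambda)/2$. The reward is zero, and the next state is the vector $\sigma R\mathbf 1_l$.
- A sign $\sigma$ is drawn with probability $(1+\sigma v_i/(2\Lambda))/2$. The reward is $4\sigma\Lambda\alpha$, and the next state is the vector $0$.

A vector state $x$ has two actions. The option takes *go*, which has features $x$, pays $v^\top x$, and leads to the vector state $M^\top x/\gamma$. The behavior takes *leave*, which leads through the $L$ waiting states to a uniformly drawn start state. Leaving and waiting have zero features and zero reward. We keep only the vector states reachable from a start state. Their norms are at most $\Lambda R$.

Direct substitution verifies (1) and the bounds on features and rewards. The behavior moves in cycles of length $L+2$, so with a uniform phase it is stationary and $\mathbb E_b[\phi_t\phi_t^\top]=I$. Only the arrival at a vector state, with its reward, has a law that depends on $(M,v)$, and this dependence is affine. A window contains at most one vector state. □

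We extend these affine functions to all pairs $(M,v)$. A learner can then be run formally on any pair. The pairs that reach a given leaf form a *polyhedron*, by which we mean a set defined by finitely many strict or weak linear inequalities.

Next we define the algebraic problem that the learner will be made to solve. Let $k$ be large, meaning larger than an absolute constant. Let $2\le m\le k/40$ and $\varepsilon=k^{-150000}$. We have not optimized the constants. For $X,Y,W\in\mathbb C^{k\times k}$ and $P\in\mathbb C^{k\times m}$, put

$$\xi(X,Y,W,P)=(X,\ Y,\ XY+\varepsilon W,\ P). \tag{3}$$

We regard this as a point $(X,Y,Z,P)$ of a real vector space. Let $\mathbb B$ be the unit ball of $\mathbb C^k$, and let $\mathbb B^m$ be the set of matrices whose $m$ columns lie in $\mathbb B$. Call $(W,P)$ *regular* if $P\in W\mathbb B^m$ and all singular values of $W$ lie in

$$\big[\,m/(10\sqrt k),\ 4\sqrt k\,\big]. \tag{4}$$

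A *solving partition* divides the space of points $(X,Y,Z,P)$ into finitely many polyhedra, called cells, each with a label $\hat U\in\mathbb B^m$. Whenever $\|X\|_F,\|Y\|_F\le1$ and $(W,P)$ is regular, the label at the point (3) must satisfy

$$\text{every column of }W\hat U-P\text{ has norm at most }k^{-3}. \tag{5}$$

**Theorem 3.** *From learners to partitions. Let $n_0\le H\le n$, $k=\lfloor n/20\rfloor$, $m=\lceil320k/H\rceil$, and $\Lambda=\varepsilon^{-7}$. If a learner of size $B$ is accurate on the worlds of Theorem 2, there is a solving partition with at most $k^{4mB}$ cells.*

*Proof.* For large $n_0$ we have $2\le m\le k/40$. Put $\mu=\gamma^{16}$ and $g=1/(4\varepsilon\sqrt k)$. On registers $u,w,y\in\mathbb C^k$ define

$$\begin{aligned}
M_1(u,w)&=(u,\ w,\ Yu),\\
M_2(u,w,y)&=(u,\ \mu w-g(Zu-Xy)),\\
M_3(u,w)&=(u,\ w,\ X^*w),\\
M_4(u,w,y)&=(u+g(Z^*w-Y^*y),\ w).
\end{aligned}$$

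Let $M(\theta_1,\theta_2,\theta_3,\theta_4)=(M_4\theta_4,M_1\theta_1,M_2\theta_2,M_3\theta_3)$. This acts on $\mathbb C^{10k}=\mathbb R^{20k}$, and we pad it with zeros to dimension $n$. The real matrix $M$ is affine in $(X,Y,Z)$.

Consider a point (3) with $\|X\|_F,\|Y\|_F\le1$ and $(W,P)$ regular. Each $M_i$ has norm at most $1/\varepsilon$. In the singular bases of $g(Z-XY)=W/(4\sqrt k)$, the product $\Pi=M_4M_3M_2M_1$ splits into blocks

$$\begin{pmatrix}1-\sigma^2&\sigma\mu\\-\sigma&\mu\end{pmatrix},\qquad 1\ge\sigma\ge\frac m{40k}\ge\frac8H\ge1-\sqrt\mu .$$

Each block has determinant $\mu$ and trace in $[0,2\sqrt\mu]$, so its eigenvalues have modulus $\sqrt\mu=\gamma^8\ge1/2$. Its norm is at most two. The triangular Schur form therefore gives

$$\|\Pi^q\|\le(1+4q)\gamma^{8q}\le H\gamma^{4q}.$$

Every nonzero block of $M^j$ consists of some $\Pi^q$, with $4q\ge j-6$, and at most six further factors. Thus

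$$\|M^j\|\le\varepsilon^{-6}H\gamma^{j-6}\le\Lambda\gamma^j. \tag{6}$$

Let $p=Wu$, with $u\in\mathbb B$, be a column of $P$. Let $v$ equal $p/(12\sqrt k)$ in the $w$ register of the third block and zero elsewhere. The solution of $\theta^*=v+M\theta^*$ is

$$\theta^*=\tfrac13\big((u,0),\ (u,0,Yu),\ (u,0),\ (u,0,0)\big),$$

which has norm at most one.

We now use iterative refinement. Write $\hat\theta(M,v)$ for the learner's output, put $\theta^{(0)}=0$, and let

$$\theta^{(j+1)}=\theta^{(j)}+2^{-j}\,\hat\theta\big(M,\ 2^j(v-(I-M)\theta^{(j)})\big).$$

By (6) and induction, each pair given to the learner is admissible, and $\|\theta^{(j)}-\theta^*\|\le2^{-j}$. Stop after $J=\lfloor4\log_2k\rfloor$ steps. Multiply the first $u$ register by three and project it onto $\mathbb B$. The result $\hat u$ satisfies $\|W\hat u-p\|\le12\sqrt k\,2^{-J}\le k^{-3}$. Doing this for each column gives a label with property (5).

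The procedure can be run at every point $(X,Y,Z,P)$. Once the earlier outputs are fixed, the next pair given to the learner is affine in that point. Each sequence of leaves therefore defines a polyhedron, and there are at most $2^{mJB}\le k^{4mB}$ sequences. □

## Derivation of the lower bound: flatness/repulsion analysis

We show that a solving partition has more than $k^{k^2}$ cells. The first step uses only convexity and the form of (3). Call $(X,Y,W,P)$ *flat* if there is a real subspace $F_0\subset\mathbb C^{k\times k}$, of real codimension at most $k^2/50$, such that all the points

$$\xi(X,Y,W+f,P),\qquad f\in F_0,\quad\|f\|_F\le k^7,$$

lie in one cell. This condition is semialgebraic, and hence measurable. Throughout the section, $\eta=k^{-4}$.

**Theorem 4.** *Flatness. Consider a partition into $N\le k^{k^2}$ polyhedra. Fix $(W,P)$, and draw $X$ and $Y$ independently and uniformly from the unit Frobenius ball. For large $k$, the tuple $(X,Y,W,P)$ is flat with probability at least $0.9$.*

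*Proof.* Let $d=2k^2$ and $\tau=k^{-70000}$. Call a convex subset $S$ of the ball *large* if its relative volume is at least $1/(100N)$. By John's (1948) theorem, its maximal inscribed ellipsoid $x_S+\mathcal E$ satisfies $x_S+\mathcal E\subset\bar S\subset x_S+d\mathcal E$. All semi-axes of $\mathcal E$ are at most one. If $j$ of them are shorter than $\tau$, then

$$\tau^{-j}\le100Nd^d\le k^{7k^2}.$$

The other axes therefore span a real subspace $U(S)$ of codimension at most $10^{-4}k^2$.

Define the *core* $S^\circ=(1-\eta)\operatorname{int}S+\eta x_S$. It holds at least $99\%$ of the volume of $S$. By convexity,

$$S^\circ+E\subset S\qquad\text{for all }E\in U(S)\text{ with }\|E\|_F\le\eta\tau. \tag{7}$$

Choose an extreme point $E(S)$ of $\{E\in U(S):\|E\|\le1\}$. We apply a standard dimension count (compare Pataki, 1998). Suppose $j$ singular values of $E(S)$ are less than one. The matrices supported on the corresponding left and right singular spaces form a real space of dimension $2j^2$. A nonzero member of $U(S)$ in this space would contradict extremality. Hence $2j^2\le10^{-4}k^2$, and all but at most $k/141$ singular values of $E(S)$ equal one.

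For fixed $Y$, the map (3) is affine in $X$. The cells therefore cut the ball of $X$ values into at most $N$ convex slices. Call $(X,Y)$ *$X$-central* if its slice is large and $X$ lies in the core. Define *$Y$-central* symmetrically. Each property fails with probability at most $0.02$.

At an $X$-central pair with slice $S$, put $E=E(S)$ and $h=\eta\tau/\sqrt k$. By (7), each translation $X\mapsto X\pm hE$ maps $S^\circ$ into $S$ and preserves volume. Summing over slices and integrating over $Y$, we find that with probability at least $1-3(0.02)$ the pair $(X,Y)$ is $X$-central and both pairs $(X\pm hE,Y)$ are $Y$-central.

On this event, let $T_\pm$ be the $Y$-slices at $(X\pm hE,Y)$. Take $E'\in U(T_+)\cap U(T_-)$ with $\|E'\|_F\le\eta\tau$. By (7), the points

$$\xi(X+hE,Y+E',W,P)\quad\text{and}\quad\xi(X-hE,Y-E',W,P)$$

lie in the original cell. So does their midpoint, which is

$$\xi(X,\ Y,\ W+hEE'/\varepsilon,\ P).$$

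Require also that the columns of $E'$ lie in the right singular space of $E$ for the singular value one. The permitted directions $E'$ then form a real subspace of codimension at most $2\cdot10^{-4}k^2+2k^2/141\le k^2/50$. On this subspace, $E'\mapsto EE'$ is an isometry. Its image is the required $F_0$, because $h\eta\tau/\varepsilon\ge k^7$. □

The second step shows that a Gaussian on a large affine subspace cannot avoid nearly singular matrices while having a typical norm and determinant. Put $\nu=k^{-4}$, $\Delta(W)=\det(WW^*+\nu I)$, and $G=(WW^*+\nu I)^{-1}$. Define the nonnegative function

$$\Psi(W)=\nu(\operatorname{tr}G)^2+\big(\log k!-\log\Delta(W)\big)_++\frac1k\big(\|W\|_F^2-1.05k^2\big)_+. \tag{8}$$

Standard complex Gaussian coordinates have $\mathbb E|z|^2=1$. The proof below rests on the classical convexity of circular means of subharmonic functions.

**Theorem 5.** *Gaussians on large subspaces. Let $F\subset\mathbb C^{k\times k}$ be a complex subspace of complex codimension at most $k^2/20$. Let $W_0\perp F$, and let $\Xi$ be standard Gaussian on $F$. For large $k$,*
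$$\mathbb E\,\Psi(W_0+\Xi)\ge k/100.$$

*Proof.* Let $\tilde G=(W^*W+\nu I)^{-1}$. Differentiation, together with $I-W^*GW=\nu\tilde G$, gives

$$\partial_z\partial_{\bar z}\log\Delta(W+zE)\big|_{z=0}=\nu\operatorname{tr}(E^*GE\tilde G)\ge0. \tag{9}$$

The sum of (9) over an orthonormal basis of $\mathbb C^{k\times k}$ is $\nu(\operatorname{tr}G)^2$.

Let $\psi(x)=\mathbb E\log\Delta(W_0+e^{x/2}\Xi)$. As a function of complex $x$, this is subharmonic by (9), and it depends only on the real part of $x$. It is therefore convex on the real line. By the heat equation, $\psi'(0)$ is the expected sum of (9) over an orthonormal basis of $F$. Hence

$$\psi'(0)\le\mathbb E[\nu(\operatorname{tr}G)^2].$$

Suppose that $\mathbb E\Psi<k/100$. The three terms of (8) then give

$$\psi'(0)\le k/100,\qquad \psi(0)\ge k\log k-1.01k,\qquad \mathbb E\|W_0+\Xi\|_F^2\le1.06k^2.$$

Since $\dim F\ge0.95k^2$, the last inequality implies $\|W_0\|_F^2\le0.11k^2$. Thus $\mathbb E\|W_0+\Xi/\sqrt{10}\|_F^2\le0.21k^2$. The arithmetic–geometric mean inequality and Jensen's inequality give

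$$\psi(-\log10)\le k\log(0.21k+\nu)\le k\log(k/4).$$

Consequently $\psi(0)-\psi(-\log10)\ge(\log4-1.01)k>0.37k$. Convexity bounds the same difference by $\psi'(0)\log10<0.03k$, a contradiction. □

The last step uses the disjointness of the cells. Together they can occupy only a small volume of right-hand sides $P$ when $W$ is nearly singular.

**Theorem 6.** *Number of cells. For large $k$ and $2\le m\le k/40$, every solving partition has more than $k^{k^2}$ cells.*

*Proof.* We begin with some Gaussian estimates. Let $W$ be a standard complex Gaussian $k\times k$ matrix, with law $\mathcal G$, and put

$$\Phi(x)=\mathbb E\det(WW^*+xI)^m.$$

We use the following standard facts (Forrester, 2010). First, $\mathbb E|\det W|^2=k!$, so $\Phi(0)\ge(k!)^m$. Second, for each integer $m\ge0$, the eigenvalues of $WW^*$ under the tilted law $|\det W|^{2m}\mathcal G/\Phi(0)$ have density

$$\frac1{c_{k,m}}\prod_i x_i^m e^{-x_i}\prod_{i<j}(x_i-x_j)^2,\qquad c_{k,m}=\prod_{j=1}^kj!\,(j-1+m)!, \tag{10}$$

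on $(0,\infty)^k$. This is also the law of the squared singular values of a standard complex Gaussian $k\times(k+m)$ matrix. Shifting every variable by $x\ge0$ in the eigenvalue integral for $\Phi(x)$ gives

$$\Phi(x)\le e^{kx}\Phi(0). \tag{11}$$

Following Edelman (1988), we bound $(x_i-x_{\min})^2$ by $x_i^2$ in (10), and obtain

$$\Pr(x_{\min}\le x)\le\frac{k\,c_{k-1,m+2}}{c_{k,m}}\frac{x^{m+1}}{m+1}=\frac{(k+m)!\,x^{m+1}}{(k-1)!\,((m+1)!)^2}\le\left(\frac{2e^2kx}{(m+1)^2}\right)^{m+1}.$$

At $x=m^2/(100k)$ this is less than $0.01$. A standard real Gaussian $k\times k'$ matrix has norm above $\sqrt k+\sqrt{k'}+y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001). Applying this to the real and imaginary parts, we conclude that (4) holds with probability at least $0.9$ under the tilted law.

We next claim that, under the untilted law $\mathcal G$,

$$\mathbb E[\Delta^m\Psi]\le5\Phi(0). \tag{12}$$

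For the first term of (8), differentiation gives

$$\Phi''(\nu)=m\,\mathbb E\big[\Delta^m\big(m(\operatorname{tr}G)^2-\operatorname{tr}G^2\big)\big]\ge2\,\mathbb E[\Delta^m(\operatorname{tr}G)^2].$$

The polynomial $\Phi$ has nonnegative coefficients, so $\Phi''(\nu)/2\le k^2\Phi(\nu+1/k)$. By (11), the first term contributes at most $\nu k^2e^2\Phi(0)\le\Phi(0)$. The second contributes at most $(k!)^m\le\Phi(0)$, because $y^m\log(1/y)\le1$ on $(0,1]$.

For the third term, expand $\Delta^m$ into nonnegative homogeneous polynomials of degrees $2j\le2km$. Under the tilt by any one of them, $\|W\|_F^2$ has a Gamma law of shape $k^2+j$. Its mean is below $1.05k^2$ and its standard deviation is below $2k$. So the third term contributes at most $2\Phi(\nu)\le3\Phi(0)$. This proves (12).

Now suppose that a solving partition has at most $k^{k^2}$ cells. On pairs $(W,P)$ define the measure

$$\Gamma(dW,dP)=\frac{\mathcal G(dW)\,dP}{\Phi(0)\operatorname{vol}(\mathbb B)^m}.$$

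Its restriction to $\{P\in W\mathbb B^m\}$ is a probability measure whose $W$ marginal is the tilted law. The regular pairs therefore have measure at least $0.9$. By Theorem 4 and Fubini's theorem, we can fix $X,Y$ in the unit Frobenius ball so that the set $\mathcal R$ of regular pairs giving flat tuples has $\Gamma(\mathcal R)\ge1/2$.

For each cell $K$, let $K'$ be the set of all pairs $(W,P)$ such that $\xi(X,Y,W,P)\in K$ and (5) holds for the label of $K$. These sets are convex and disjoint, and they cover $\mathcal R$. We bound

$$\mathcal I=\sum_K\int_{K'}\Psi\,d\Gamma$$

from above and from below.

*Upper bound.* In every $K'$, each column of $P$ lies in $W\mathbb B+k^{-3}\mathbb B$. Comparing support functions shows that this set lies in the ellipsoid

$$\big((1+k^{-2})(WW^*+\nu I)\big)^{1/2}\mathbb B,$$

whose volume is $(1+k^{-2})^k\Delta(W)\operatorname{vol}(\mathbb B)$. Disjointness and (12) give

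$$\mathcal I\le(1+k^{-2})^{km}\,\frac{\mathbb E[\Delta^m\Psi]}{\Phi(0)}\le5e. \tag{13}$$

*Lower bound.* Fix a cell for which $T=K'\cap\mathcal R$ is nonempty. Choose a point $\zeta\in T$, let $F_0$ be its flat subspace, and put

$$F=F_0\cap iF_0\cap\{f:f\hat U=0\}.$$

This is a complex subspace of complex codimension at most $k^2/50+km\le k^2/20$. Moving $W$ along $F$ does not affect (5). So $K'$ contains $\zeta+(f,0)$ for all $f\in F$ with $\|f\|_F\le k^7$.

Let $T_\eta=(1-\eta)T+\eta\zeta$. By convexity,

$$T_\eta+(f,0)\subset K'\qquad\text{for all }f\in F\text{ with }\|f\|_F\le k^3. \tag{14}$$

On $T$ and $T_\eta$ we have $\|W\|_F\le4k$. The contraction from $T$ to $T_\eta$ increases $\|W\|_F^2$ by at most $16\eta k^2$, and the real dimension of the space of pairs is at most $4k^2$. Therefore

$$\Gamma(T_\eta)\ge(1-\eta)^{4k^2}e^{-16\eta k^2}\,\Gamma(T)\ge\Gamma(T)/2.$$

Write $W=W_0+f$ with $W_0\perp F$ and $f\in F$. Then $\Gamma$ is the product of the standard Gaussian on $F$ and a measure $\Gamma_\perp$ on pairs $(W_0,P)$. The projection $\Sigma$ of $T_\eta$ onto these pairs has $\Gamma_\perp(\Sigma)\ge\Gamma(T_\eta)$. By (14), $K'$ contains $(W_0+f,P)$ whenever $(W_0,P)\in\Sigma$, $f\in F$, and $\|f\|_F\le k^2$.

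On $\Sigma$ we have $\|W_0\|_F\le4k$. Also $\Psi(W)\le2k^6+\|W\|_F^2$ everywhere, and $\Pr(\|\Xi\|_F>k^2)\le2^{k^2}e^{-k^4/2}$. By Cauchy–Schwarz, discarding the event $\|\Xi\|_F>k^2$ lowers the expectation in Theorem 5 by $o(1)$, uniformly on $\Sigma$. Hence

$$\int_{K'}\Psi\,d\Gamma\ge\frac k{200}\,\Gamma_\perp(\Sigma)\ge\frac k{400}\,\Gamma(T).$$

Summing over cells gives $\mathcal I\ge k/800$. For large $k$ this contradicts (13). □

*Proof of Theorem 1(a).* The class grows with $H$, so we may assume $H\le n$. For a large enough absolute constant $c$, the worlds used in Theorem 3 belong to $\mathcal W(n,H,n^c\sqrt L)$. Theorems 3 and 6 give $4mB>k^2$. Since $k\ge n/21$ and $m\le341k/H$,

$$B>\frac{k^2}{4m}\ge\frac{kH}{1364}\ge\frac{nH}{30000}.\qquad\square$$

## The fixed point of GQ(λ)

Maei and Sutton (2010) assume a finite MDP and a behavior that gives every action positive probability. They do not assume linear backups. Their target is the solution of $\mathbb E_b[\delta_te_t]=0$, where

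$$\delta_t=r_{t+1}+(1-\beta_{t+1})\theta^\top\bar\phi_{t+1}-\theta^\top\phi_t,\qquad e_t=\phi_t+(1-\beta_t)\lambda\rho_te_{t-1},$$

and $\rho_t=\pi(s_t,a_t)/b(s_t,a_t)$. The lower bound carries over to this target.

**Theorem 7.** *Size of an objective for the fixed point. Fix $\lambda\in[0,1)$, $L\ge1$, and $n\ge n_0$. There is a family of finite MDPs with positive behavior probabilities, bounded traces, and $\mathbb E_b[\phi_t\phi_t^\top]=2I$, whose fixed-point equations have condition number at most $n^c$ and solutions of norm at most one. Every supervised learner of span $L$ that finds the fixed point to within $1/2$ throughout this family has size at least $n^2/30000$.*

*Proof.* Take the worlds of Theorem 2 with $H=n$ and $\Lambda=\varepsilon^{-7}$, and modify them as follows. Double the rewards from start states, and multiply the features of *go* by $c_\lambda=2/(1-\lambda)$. Let *go* pay zero and lead to the first waiting state. Let the behavior take *go* with probability $p=2n(L+2)/(c_\lambda R)^2\in(0,1)$.

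The MDP is now finite, the traces are reset in every cycle, and the window probabilities remain affine. Start states and *go* actions each contribute $I$ to $\mathbb E_b[\phi_t\phi_t^\top]$. Their contributions to $\mathbb E_b[\delta_te_t]$ are, respectively,

$$2v+c_\lambda M\theta-\theta\qquad\text{and}\qquad-\theta-\lambda c_\lambda M\theta.$$

All other steps contribute zero. The sum is $2(v+M\theta-\theta)$, so the fixed point is $(I-M)^{-1}v$ and the condition number is at most $2\Lambda^2H\le n^c$. The proof of Theorem 3 used only this formula for the target and the affine window probabilities. The bound follows as before. □

## Conclusion

Under linear backups and polynomial feature coverage, off-policy prediction by loss minimization has size $n\min\{n,H\}$, up to logarithms. Fitted Q-iteration is optimal in this sense for horizons below $n$, and model learning is optimal above it. Nonconvex losses, auxiliary weights, adaptive stages, and polynomially long windows do not change the answer. The departure of GQ(λ) from an ordinary expected loss is thus necessary for an objective of linear size.

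The result has limits. The degree of the coverage polynomial in our proof is very large, and a logarithmic gap remains. In the hard worlds of Theorem 1 the behavior never takes the option's action, and Theorem 7 removes this restriction only for the TD fixed point. We have not determined the optimal size for on-policy prediction, or for true values when every action has positive behavior probability.
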